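\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\T{\boldsymbol{\mathcal T}}\def\C{\boldsymbol{\mathcal C}}
\def\Y{\boldsymbol{\mathcal Y}}\def\W{\boldsymbol{\mathcal W}}
\def\U{\boldsymbol U}\def\Q{\boldsymbol Q}\def\I{\boldsymbol I}
\def\bH{\boldsymbol H}\def\bG{\boldsymbol\Gamma}\def\bS{\boldsymbol\Sigma}
\def\calM{\mathcal M}\def\calE{\mathcal E}
\def\F{\mathsf F}\def\val{\mathsf{val}}\def\err{\mathsf{err}}\def\KL{\mathsf{KL}}
\def\eps{\varepsilon}\def\hat{\widehat}\def\tilde{\widetilde}

\title{\Large\bfseries Tensor Completion using Coded Side Information:\\ The Exact Rate for Low-Degree Estimators}
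\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accurate subspace information is known to make tensor completion tractable with a nearly linear number of samples. We ask how much side information is needed when it may take any form. We consider a $d\times d\times d$ tensor of fixed Tucker rank, with i.i.d.\ subgaussian factor rows and a core known up to a vanishing Gaussian perturbation. The estimator sees $n\sim\alpha d\sigma^2$ uniformly sampled binary observations of noise level $\sigma\ge\log^2d$, or the corresponding Gaussian spiked tensor. It also receives a message of $Rd$ nats computed arbitrarily from the factors. We give a dimension-free formula $\Delta(R)$ for the optimal error of low-degree estimators. No message lets an estimator of degree at most $d^{1/5}$ asymptotically beat $\Delta(R)$. A block code with a linear-time, constant-degree decoder attains it up to arbitrarily small losses in rate and error. The formula is a Heegard--Berger source coding rate along a state evolution trajectory. For rank-one Gaussian factors and $\alpha>27/8$, the error drops discontinuously at an explicit critical rate, which is asymptotic to $3/(8\alpha)$ for large $\alpha$.
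\end{abstract}

\section{Introduction}
A third order tensor of bounded rank has $O(d)$ parameters, but general polynomial-time guarantees for noisy completion require about $d^{3/2}$ uniform samples \cite{XYZ}. Barak and Moitra \cite{BM} gave evidence that the discrepancy is computational. One way around it is to change the sampling design \cite{LMSZ}. Another is to use side information about the factors.

Ibriga and Sun \cite{IS} analyzed completion with a coupled covariate matrix. Yu and Xi \cite{YX} obtained consistency from $d^{1+\eps}$ samples, given a suitable weight vector for each mode. The starting point of this paper is the work of Li and Ng \cite{LN}, who showed that an accurate estimate of one factor subspace reduces the sample size to $O(d\log d)$ at fixed rank. When the entries have constant size, their signal-to-noise condition reads $n\gtrsim\sigma^2d\log d$. Each of these results shows that one kind of side information is sufficient. They leave open how much is necessary, and whether a subspace estimate is the best form for it.

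The question is a computational one, so its answer needs a model of efficient estimation. We use low-degree estimators \cite{SW,Kun}. Lower bounds for this class are a standard form of evidence for hardness, although they are not bounds for all polynomial-time algorithms. For the spiked Wigner model with i.i.d.\ coordinates, the best low-degree error is given by the state evolution of approximate message passing. Montanari and Wein \cite{MW} proved this for constant degree, Li \cite{Li} for a small polynomial degree, and Fu, Jones, Sohn and Wein \cite{FJSW} for sublinear degree under a stability condition. Estimation thresholds for tensor PCA were studied in \cite{FS,TWZ}. These works assume independent coordinates or nonnegative cumulants, and conditioning on an arbitrary message destroys both properties.

\subsection{Our Contributions}
We determine the trade-off between samples, side information and error for low-degree estimators. The setting is the random-factor, high-noise model of Section \ref{sec:formulation}, in which $\alpha=n/(d\sigma^2)$ is constant. Theorem \ref{thm:main} covers every fixed Tucker core and all nondegenerate subgaussian row distributions. Its converse holds for all messages computed from the factors, including messages that couple the modes. Its upper bound is attained by a linear-time algorithm.

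The optimal message is read in layers. The decoder uses the first layer to extract some information from the samples, and this information lets it decode a second, compressed layer, and so on. For a prescribed sequence of channels, the cost of such layers is the rate found by Heegard and Berger \cite{HB} for several decoders with degraded observations, which extends the Wyner--Ziv theorem \cite{WZ}. Our problem has only one decoder, and it sees all the samples from the start. The theorem says that the degree restriction forces it to pay the Heegard--Berger rate nevertheless.

For Gaussian factors the formula reduces to a deterministic matrix recursion (Corollary \ref{cor:gauss}). In rank one we compute the critical rate in closed form (Corollary \ref{cor:one}). For both Gaussian and sign factors, the critical message length $B$ in nats satisfies $nB\approx\frac38\sigma^2d^2$ when $\alpha$ is a large constant (Corollary \ref{cor:sign}). Table \ref{tab} compares the settings.

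\begin{table}[ht]
\centering\small
\begin{tabular}{c||c|c|c}
\hline
Reference & Side information & Sample size & Type of result\\ \hline\hline
\cite{IS} & covariate matrix & $\tilde O(d^{3/2})$ & sufficient\\ \hline
\cite{YX} & one weight vector per mode & $d^{1+\eps}$ & sufficient\\ \hline
\cite{LN} & accurate subspace of one mode & $O(d\log d)$ & sufficient\\ \hline
This paper & any $Rd$ nats about the factors & $\alpha d\sigma^2$ & exact, for low degree\\ \hline
\end{tabular}
\caption{Results at fixed rank. The models differ. In particular, ours has random factors and high noise.}
\label{tab}
\end{table}

\subsection{Organization of the Paper}
Section \ref{sec:notation} fixes notation. Section \ref{sec:formulation} describes the model, the function $\Delta$ and the algorithm. Section \ref{sec:theory} states and discusses the results. Appendix \ref{app:proofs} contains the proofs and Appendix \ref{app:lemmas} the technical lemmas.

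\section{Notations and Preliminaries}\label{sec:notation}
We write $\calM_j$ for the $j$-th unfolding and $\times_j$ for the mode-$j$ product. Logarithms are natural. Constants $C$ do not depend on $d$ and may change between lines. A \emph{triple} $\Q=(\Q_1,\Q_2,\Q_3)$ consists of positive semidefinite matrices of orders $r_1,r_2,r_3$. Sums and Loewner inequalities of triples are taken mode by mode. For a fixed core $\C_0\in\RR^{r_1\times r_2\times r_3}$, let
\[
\F_1(\Q)=\calM_1(\C_0)(\Q_2\otimes\Q_3)\calM_1(\C_0)^\top,\qquad
\val(\Q)=\inp{\C_0}{\C_0\times_1\Q_1\times_2\Q_2\times_3\Q_3},
\]
and define $\F_2,\F_3$ in the same way. Both $\F$ and $\val$ are monotone and locally Lipschitz.

An \emph{observation of $X\in\RR^r$ at level $\bG\succeq0$} is $Y_{\bG}=\bG X+\bG^{1/2}N$, with independent standard Gaussian noise $N$. Observations at levels $\bG$ and $\bG'$ with independent noises are together equivalent to one at level $\bG+\bG'$. A lower level can therefore be simulated from a higher one, and we always couple increasing levels as a Markov chain.

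The \emph{overlap} of $X$ given some data is $\EE\hat X\hat X^\top$, where $\hat X$ is the conditional mean. It equals $\EE XX^\top$ minus the smallest error matrix of any estimator, so it increases with the data. For subgaussian $X$ and any $V$ independent of the noise, the overlap given $(Y_{\bG},V)$ and the mutual information $I(X;Y_{\bG}\mid V)$ are continuous in $\bG$. Also $I(X;Y_{\bG})\le\frac12\EE X^\top\bG X$. See \cite{GWSV} for background.

For factors $\U=(\U_1,\U_2,\U_3)$ with $\U_j\in\RR^{d\times r_j}$ and a triple $\bG$, the symbol $Y_{\bG}$ means that each row of $\U_j$ is observed at level $\bG_j$. If $\U$ has law $\pi$, we put
\[
\Q_j^\pi(\bG)=d^{-1}\EE\hat\U_j^\top\hat\U_j,\qquad \hat\U_j=\EE[\U_j\mid Y_{\bG}].
\]
We write $\pi_A$ for $\pi$ conditioned on a set $A$.

\section{Problem Formulation}\label{sec:formulation}
The unknown tensor is $\T^*=\C^*\times_1\U_1\times_2\U_2\times_3\U_3$, scaled so that its entries have constant size.

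\begin{assumption}\label{ass}
The factors are independent. The rows of $\U_j$ are i.i.d.\ from a fixed subgaussian law $P_j$ with second moment matrix $\bS_j\succ0$. The core is $\C^*=\C_0+d^{-1/3}\W_0$, where $\C_0$ is fixed and $\W_0$ is an independent standard Gaussian tensor.
\end{assumption}

Fix $\alpha>0$. In the \emph{sampling model} we observe $n$ pairs that are i.i.d.\ given $\T^*$:
\begin{equation}\label{model}
\omega_i\sim\mathrm{Unif}([d]^3),\quad y_i\in\{\pm\sigma\},\quad \EE[y_i\mid\omega_i,\T^*]=[\T^*]_{\omega_i},
\qquad \sigma\ge\log^2d,\quad \frac{n}{d\sigma^2}\to\alpha.
\end{equation}
Means outside $[-\sigma,\sigma]$ are clipped. With probability tending to one no entry needs clipping. The tensor $\Y$ with entries $[\Y]_\omega=\frac{d^3}{n}\sum_{i:\omega_i=\omega}y_i$ has entrywise variance about $d^2/\alpha$. We also treat the corresponding \emph{Gaussian model} \cite{MR,LMLKZ}, in which we observe
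\begin{equation}\label{gmodel}
\Y=\T^*+\frac d{\sqrt\alpha}\W,\qquad \W\text{ standard Gaussian}.
\end{equation}
The error of an estimator is $\err(\hat\T)=d^{-3}\EE\fro{\hat\T-\T^*}^2$.

\subsection{Side Information and Low-Degree Estimators}
A \emph{message of rate $R$} is a possibly randomized function $Z$ of $\U$ with at most $e^{Rd}$ values. It does not see $\W_0$ or the observations. A quantized subspace estimate along one mode is an example.

An estimator has \emph{degree at most $D$} if the following holds for each value of $Z$. In model \eqref{model}, it is a sum of functions each depending on at most $D$ of the pairs $(\omega_i,y_i)$. In model \eqref{gmodel}, it is a polynomial of degree at most $D$ in $\Y$. Its dependence on $Z$ is unrestricted.

\subsection{Schedules}
Let $X_j\sim P_j$. A \emph{schedule} consists of an integer $m$ and, for each mode, \emph{descriptions} $V_{j,1},\dots,V_{j,m}$. These are random variables in standard Borel spaces, jointly distributed with $X_j$, such that $V_{j,t-1}$ is a function of $V_{j,t}$. Let $V_{j,0}$ be constant. Starting from $\Q^0=0$, define
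\begin{equation}\label{se}
\bG^t=\alpha\F(\Q^{t-1}),\qquad \Q_j^t=\text{overlap of $X_j$ given }(Y_{j,t},V_{j,t}),
\end{equation}
where $Y_{j,t}$ observes $X_j$ at level $\bG_j^t$ with noise independent of the descriptions. Both sequences are nondecreasing, by induction. The \emph{rate} of the schedule is
\begin{equation}\label{rate}
\rho=\sum_{j=1}^3\sum_{t=1}^mI(X_j;V_{j,t}\mid Y_{j,t},V_{j,t-1}).
\end{equation}
With constant descriptions, \eqref{se} is the usual state evolution \cite{LMLKZ}. For $R\ge0$ we define
\[
\Delta(R)=\val(\bS)-\lim_{R'\downarrow R}\ \sup\{\val(\Q^m):\text{schedules with }\rho\le R'\}.
\]

\subsection{Algorithm}
Split $[d]$ into $K$ equal folds and each fold into blocks of $\ell$ rows. Fewer than $K\ell$ rows are left over, and they are estimated by zero. A \emph{blockwise message} applies one fixed, finite-valued randomized encoder per mode, independently to every block $B$. Call the outputs $Z_{j,B}$.

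The decoder contracts $\Y$ with its current factor estimates and denoises the result block by block, using maps $\psi_{j,t}$ specified in Section \ref{sec:upper}. Leaving out one fold at a time makes each contraction use observations on which the current estimates do not depend. The final output is $\hat\T=\C_0\times_1\hat\U_1\times_2\hat\U_2\times_3\hat\U_3$, in factored form, where $\hat\U=\textsf{Decode}(m,\emptyset)$.

\begin{algorithm}[ht]
\caption{$\textsf{Decode}(t,S)$, where $S$ is a set of excluded folds}\label{alg}
\begin{algorithmic}
\STATE Set $\hat\U=0$. If $t=0$, return $\hat\U$.
\FOR{each fold $c\notin S$}
\STATE $\U'=\textsf{Decode}(t-1,S\cup\{c\})$
\STATE $\boldsymbol G_1=\alpha d^{-2}\calM_1(\Y)(\U_2'\otimes\U_3')\calM_1(\C_0)^\top$, and likewise $\boldsymbol G_2,\boldsymbol G_3$
\STATE $\hat\U_j(B,:)=\psi_{j,t}(Z_{j,B},\boldsymbol G_j(B,:))$ for each mode $j$ and each block $B$ in fold $c$
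\ENDFOR
\STATE \textbf{Output:} $\hat\U$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}
\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds, and let $R\ge0$. In each of the models \eqref{model} and \eqref{gmodel}:
\begin{enumerate}
\item[(1)] For all messages of rate $R$ and all estimators of degree at most $d^{1/5}$,
\[
\liminf_{d\to\infty}\err(\hat\T)\ge\Delta(R).
\]
\item[(2)] For every $\eps>0$ there are a blockwise message of rate $R+\eps$ and parameters independent of $d$ for which Algorithm \ref{alg} has $\lim_{d\to\infty}\err(\hat\T)\le\Delta(R)+\eps$. It has constant degree and uses a number of arithmetic operations linear in the number of observations.
\end{enumerate}
In particular, let $R>0$ be a continuity point of $\Delta$, and let $D\to\infty$ with $D\le d^{1/5}$. Then the least error over messages of rate $R$ and estimators of degree $D$ converges to $\Delta(R)$.
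\end{theorem}

We first evaluate the formula and discuss its scope. We then state the two results on which the proof is built.

\medskip
\noindent\textbf{\emph{Uniformly random subspaces.}}
For Gaussian factors it suffices to use Gaussian descriptions.

\begin{corollary}\label{cor:gauss}
If $P_j=N(0,\I)$ for all $j$, the supremum defining $\Delta$ may be taken over sequences of triples $0=\bH^0\preceq\bH^1\preceq\dots\preceq\bH^m$, with $\bG^t=\alpha\F(\Q^{t-1})$ and
\[
\Q_j^t=\I-(\I+\bG_j^t+\bH_j^t)^{-1},\qquad
\rho=\frac12\sum_{j,t}\log\frac{\det(\I+\bG_j^t+\bH_j^t)}{\det(\I+\bG_j^t+\bH_j^{t-1})}.
\]
\end{corollary}

\noindent\textbf{\emph{The critical rate.}}
In the next two examples the rank is $(1,1,1)$, $\C_0=1$ and $\alpha>27/8$. Let $q_*\in(0,1/3)$ solve $2\alpha q(1-q)^2=1$, and put
\[
h(q)=\frac q{1-q}-\alpha q^2,\qquad
\phi(q)=\frac32\Big(\log\frac1{1-q}-\alpha q^2+\frac23\alpha q^3\Big),\qquad R_c=\phi(q_*).
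\]
Since $\phi'(q)=\frac32(1-q)h'(q)$, both functions increase on $[0,q_*]$.

\smallskip
\noindent\textit{Example 1: Gaussian factors.}
\begin{corollary}\label{cor:one}
Let $P_j=N(0,1)$. If $R<R_c$, then $\Delta(R)=1-q^3$, where $q\in[0,q_*)$ solves $\phi(q)=R$. If $R\ge R_c$, then $\Delta(R)\le1-(1-2q_*)^3$.
\end{corollary}

For $\alpha=8$ we get $R_c\approx0.053$, and at this rate the error falls from above $0.999$ to below $0.38$. A schedule with a single Gaussian description corresponds to a plain noisy subspace estimate. With equal accuracy in the three modes, it passes $q_*$ only at rates above $\frac32\log(1+h(q_*))$. This is strictly more than
\[
R_c=\frac32\int_0^{q_*}\frac{dh(q)}{1+\alpha q^2+h(q)}.
\]

\noindent\textit{Example 2: Sign factors.}
The next bound includes the sign tensors behind the hardness evidence in \cite{BM}.
\begin{corollary}\label{cor:sign}
Suppose each $P_j$ has variance one and $\EE e^{sX_j}\le e^{s^2/2}$ for all real $s$. If $R<3/(8\alpha)$, then $\Delta(R)\ge1-(2\alpha)^{-3}$. If $R\ge\frac32h(q_*)=3/(8\alpha)+O(\alpha^{-2})$, then $\Delta(R)=O(1/\alpha)$.
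\end{corollary}

In model \eqref{gmodel}, rank-one least squares has error $O(1/\alpha)$ without any message, by the standard spectral norm bound (see \cite{MR}). So for large $\alpha$ the critical rate there is a purely computational cost.

\medskip
\noindent\textbf{\emph{Remarks on the assumptions.}}
The converse uses the small uncertainty in the core, so the message must concern the factors only. It also uses that the law of a sample in \eqref{model} is affine in $\T^*$. We do not claim it for sparse samples with additive noise. The formula is specific to $\sigma\to\infty$, where contractions of $\Y$ become Gaussian.

\subsection{Decoding a Blockwise Message}\label{sec:upper}
Fix a blockwise message, $K>m$, and degrees $p_1,\dots,p_m$. Put $\hat\Q^0=0$ and
\[
\hat\bG^t=\alpha\Big(1-\frac{m-t+1}K\Big)^2\F(\hat\Q^{t-1}).
\]
Observe a block of $\U_j$ at level $\hat\bG_j^t$. Let $\psi_{j,t}$ be the entrywise $L^2$ projection of the block onto polynomials of degree at most $p_t$ in this observation, with coefficients depending on the block's message. Put $\hat\Q_j^t=\ell^{-1}\EE\psi_{j,t}^\top\psi_{j,t}$.

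\begin{theorem}\label{thm:alg}
Suppose Assumption \ref{ass} holds. In both models, Algorithm \ref{alg} with these denoisers satisfies $\err(\hat\T)\to\val(\bS)-\val(\hat\Q^m)$.
\end{theorem}

\subsection{A Barrier for Low-Degree Estimators}
For the converse we split the factors consistent with each message into subexponentially many sets. On each set we apply the following statement, which needs no independence between rows. From now on $L=d^{0.9}$.

\begin{theorem}\label{thm:barrier}
Fix $\kappa>0$ and positive definite triples $\Q,\bG$ with $\bG\succ\alpha\F(\Q)$. Let the core be as in Assumption \ref{ass}, and let $\U$ have any law $\pi$ supported on $\fro{\U}\le\kappa\sqrt d$. Suppose that for every $j$ and every unit vector $a=a(Y_{\bG})\in\RR^d$,
\begin{equation}\label{hyp}
\PP\big(\U_j^\top aa^\top\U_j\not\preceq d\,\Q_j\big)\le e^{-L}.
\end{equation}
Then, in model \eqref{gmodel}, every estimator of degree at most $d^{1/5}$ without a message satisfies
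\[
\err(\hat\T)\ge d^{-3}\EE\fro{\T^*}^2-\val(\Q)-o(1),
\]
uniformly in $\pi$ and the estimator.
\end{theorem}

The proof interpolates between $Y_{\bG}$ and $\Y$. Such paths are familiar from free energy calculations \cite{Guerra,BMac}. Along the path we track the positivity of a family of quadratic forms on low-degree polynomials.

\appendix
\section*{Appendices}
\section{Proofs}\label{app:proofs}
Lemmas \ref{lem:sched}--\ref{lem:start} are stated and proved in Appendix \ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:alg}}
We show by induction on $t$ that the output of $\textsf{Decode}(t,S)$, with $|S|=m-t$, has two properties. Every moment of every row is bounded uniformly in $d$. Moreover, in probability,
\begin{equation}\label{lln}
d^{-1}\hat\U_j^\top\hat\U_j\to(1-|S|/K)\hat\Q_j^t,\qquad d^{-1}\hat\U_j^\top\U_j\to(1-|S|/K)\hat\Q_j^t.
\end{equation}
The case $t=0$ is trivial. Fix a fold $c\notin S$, and let $J$ be the set of rows in folds outside $S\cup\{c\}$. The recursive output $\U'$ depends only on the message and on the observations in $J^3$. Condition on these, on $\U$ and on $\C^*$.

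In model \eqref{model}, the remaining samples are i.i.d.\ with positions uniform outside $J^3$. Their number is $(1+o_P(1))n(1-|J|^3/d^3)$. Let $g_i$ be row $i$ of $\boldsymbol G_1$, with $i$ in fold $c$, and let $x_i$ be row $i$ of $\U_1$. Then $g_i$ is a sum of independent contributions from the remaining samples. By \eqref{lln} at level $t-1$, its conditional mean is $\hat\bG_1^tx_i+o_P(1)$ and its conditional covariance is $\hat\bG_1^t+o_P(1)$. No sample contributes to two rows of $\boldsymbol G_1$, so cross-covariances tend to zero. For $p\ge2$, the $p$-th absolute moments of the contributions sum to at most
\[
C\sigma^{2-p}d^{-2}\sum_{k,l}\|\U_2'(k,:)\|^p\|\U_3'(l,:)\|^p .
\]
Rosenthal's inequality now bounds all moments of $g_i$, and hence of the new estimates. By Lyapunov's theorem, the rows of $\boldsymbol G_1$ on two blocks converge in law to independent observations at level $\hat\bG_1^t$, jointly with the blocks and their messages. In model \eqref{gmodel} the rows are conditionally Gaussian, and the same conclusions hold.

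Blocks in a fold are exchangeable, so a variance computation gives the law of large numbers in each fold. Since $\psi_{1,t}$ is a projection, the two limits in \eqref{lln} agree. The other modes are identical, and summing over folds completes the induction. Expanding $\fro{\hat\T-\T^*}^2$ and using \eqref{lln} with the moment bounds gives the theorem.\qed

\subsection{Proof of Theorem \ref{thm:barrier}}
\noindent\textit{Normalization.}
Replace $\U_j$ by $\U_j\Q_j^{-1/2}$ and $\bG_j$ by $\Q_j^{1/2}\bG_j\Q_j^{1/2}$, and transform the core so that $\T^*$ is unchanged. We may thus assume $\Q=\I$, with a new $\kappa$. Let $u_j=\U_j/\sqrt d$, and let $u$ be the vector of all entries of $u_1,u_2,u_3$. Condition \eqref{hyp} becomes $\PP(\|u_j^\top a\|>1)\le e^{-L}$.

Take any $\eps\in(0,1)$ with $(1+\eps)^4\alpha\F(\I)\prec\bG$. Choose a constant $\tau_0$ so large that
\[
\chi(\theta)=1+\frac3{1+\tau_0\alpha\theta}\quad\text{satisfies}\quad\int_0^1\chi\le1+\frac\eps2.
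\]
Then $g(\theta)=1-(1+\eps)^{-1}\int_0^\theta\chi$ is bounded away from zero on $[0,1]$. Let $\tau=\tau_0/d$. The core is Gaussian with covariance of order $d^{-2/3}$, so we can write $\C^*=\C'+\sqrt\tau\,\W'$ with $\W'$ standard Gaussian and independent of $\C'$. Condition on $\C'$. Errors are nonnegative, so at a cost of $o(1)$ we may assume $\fro{\C'-\C_0}\le d^{-1/4}$. Then
\begin{equation}\label{slack}
(1+\eps)^4\alpha\calM_j(\C')\calM_j(\C')^\top\preceq\bG_j.
\end{equation}
Write $\T_0(\U)=\C'\times_1\U_1\times_2\U_2\times_3\U_3$ and $\Pi(\U)=\bigotimes_j\U_j\U_j^\top$.

\medskip
\noindent\textit{Constraints.}
A \emph{monomial} is a matrix function
\[
M_1\big(u^{\otimes a}(u^{\otimes a'})^\top\otimes\I\big)M_2,\qquad a+a'\le6,
\]
with constant matrices $M_1,M_2$ of any compatible dimensions. Its \emph{cost} is $\|M_1\|\|M_2\|$. A matrix polynomial has \emph{size at most $b$} if it is a finite sum of monomials of total cost at most $b$.

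The operator $\Pi(u)$ has bounded size. As vectors, $\T_0(u)$ and $\Pi(u)$ are images of $u^{\otimes3}$ and $u^{\otimes6}$ under constant maps of bounded norm. Hence the linear maps $B\mapsto\nabla_u^p\inp{\T_0(u)}B$ and $B\mapsto\nabla_u^p\inp{\Pi(u)}B$ also have bounded size.

Let $\mathbb B=\{u:\|u_j\|\le1\text{ for }j=1,2,3\}$, in operator norm. A \emph{constraint} is a symmetric matrix polynomial $\Lambda$ of size at most $b$ with $\Lambda\succeq\I/b$ on $\mathbb B$. The constant $b$ is chosen large enough to include the constraints exhibited below.

\medskip
\noindent\textit{Quadratic forms.}
Let $N=3\lfloor d^{1/5}\rfloor$ and $s_k=(1+\eps)^{1-k/N}$ for $0\le k\le N$. For $\theta\in(0,1]$, consider observing $\mu=(\T^*,\U)$ in additive Gaussian noise. The noise has variance $v$ on each tensor entry and covariance $S_j$ on each row of $\U_j$, where
\[
v=\frac{d^2}{s_k\theta\alpha},\qquad S_j=\frac{1+\eps}{s_kg(\theta)}\bG_j^{-1}.
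\]
We work with vector-valued polynomials $G(\T,\U)$ in independent formal variables. Their \emph{weight} is the degree obtained by counting each entry of $\T$ three times. Let $\partial=(\partial_T,\partial_U)$ and $\inp\cdot\cdot_\mu$ be the normalized gradient and inner product of Lemma \ref{lem:calc} for this noise.

Given a tensor product $\Psi$ of constraints and a matrix function $M$, put
\[
\calE(G,M,G')=\EE\inp{G}{(\Psi(u)\otimes M(u))G'}_\mu,\qquad \calE(G)=\calE(G,\I,G).
\]
Here $\Psi$ and $M$ are evaluated at the true factors and are not differentiated. We write $\calE_{k,\theta}$ when the noise must be specified. We prove the following by induction on $k$.

\begin{quote}
$(\mathrm P_k)$: If $\Psi$ has at most $N+1-k$ factors, then $\calE_{k,\theta}(G)>0$ for all $\theta\in(0,1]$ and all nonzero $G$ of weight at most $k$.
\end{quote}
Lemma \ref{lem:start}, applied to constants, gives $(\mathrm P_0)$. Assume $(\mathrm P_{k-1})$.

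\medskip
\noindent\textit{Consequences of the induction hypothesis.}
Let $1+\eta=(1+\eps)^{1/N}$. With $\partial$ normalized at level $k-1$, Lemma \ref{lem:calc}(b) gives
\[
\calE_{k,\theta}(G)=\sum_p\frac{\eta^p}{p!}\calE_{k-1,\theta}(\partial^pG).
\]
So $\calE_{k,\theta}$ is positive definite on weight at most $k-1$, for products of up to $N+2-k$ constraints. Comparing the series for $\partial G$ and $G$ term by term gives, at level $k$,
\begin{equation}\label{bern}
\calE(\partial G)\le\beta\,\calE(G),\qquad\beta=(1+\eta)N/\eta=O(d^{2/5}),
\end{equation}
for $G$ of weight at most $k-1$.

Now fix $\Psi$ with at most $N+1-k$ factors. If $M$ has size at most one, then $\left(\begin{smallmatrix}C\I&-M\\-M^\top&C\I\end{smallmatrix}\right)$ is a constraint for a suitable $C$ depending only on the ranks. Append it to $\Psi$, use positivity, and rescale the two arguments. For $G_1,G_2$ of weight at most $k-1$ this gives
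\begin{equation}\label{cs}
|\calE(G_1,M,G_2)|\le C\sqrt{\calE(G_1)\calE(G_2)}.
\end{equation}

\noindent\textit{The first degenerate time.}
Express polynomials in the variables $(\T/\sqrt v,\U)$. In these coordinates $\calE_{k,\theta}$ extends continuously to $\theta=0$. There the tensor observation is independent noise, and the factors are observed at a level at most $\bG$. By Lemmas \ref{lem:calc}(a) and \ref{lem:start}, the form is positive definite at $\theta=0$.

Suppose $(\mathrm P_k)$ fails for $\Psi$. Then there is a first $\theta>0$ at which the form on weight at most $k$ is singular. At this time it is positive semidefinite and has a null vector $G\ne0$. Hold $G$ fixed in the original variables, and set
\[
c^2=\frac{\theta\chi(\theta)}{(1+\eps)g(\theta)},\qquad A=c\,\partial_UG,\qquad B=\partial_TG.
\]
The value $\calE(G)$ is positive at earlier times. By Lemma \ref{lem:calc}(b),
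\begin{equation}\label{deriv}
0\ge\theta\frac{d}{d\theta}\calE(G)=\calE(A)-\calE(B).
\end{equation}

\noindent\textit{An identity for the null vector.}
The polynomial
\[
G'=\inp{\T-\T_0(\U)}{\nabla_TG}-\tau\inp{\Pi(\U)}{\nabla_T^2G}
\]
has weight at most $k$, so $\calE(G,\I,G')=0$. Expand this equation by Lemma \ref{lem:calc}(c). The derivative of $\T$ contributes $\calE(B)$. The term in which $\T-\T_0(\U)$ is not differentiated contains $\sqrt\tau\,\W'\times_1\U_1\times_2\U_2\times_3\U_3$. Since $\Psi$ does not depend on $\W'$, Gaussian integration by parts in $\W'$ turns this term into
\[
\tau\,\calE(\nabla_TG,\Pi(\U),\nabla_TG)+\tau\,\calE\big(G,\mathrm{vec}(\Pi(\U))^\top,\nabla_T^2G\big).
\]
The second summand cancels the undifferentiated term from the second part of $G'$. With $\nu=\tau d^3/v=\tau_0s_k\alpha\theta$, we are left with
\begin{align}
\calE(B)+\nu\,\calE(B,\Pi(u),B)
&=\sum_{p=1}^3\frac1{p!}\calE\big(\partial_U^pG,\ v^{-1/2}\partial_U^p\T_0(\U),\ B\big)\notag\\
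&\quad+\sum_{p=1}^6\frac1{p!}\calE\big(\partial_U^pG,\ \tau v^{-1}\partial_U^p\Pi(\U),\ \partial_TB\big).\label{ident}
\end{align}
The multipliers in the first sum have size $O(\sqrt\theta\,d^{(1-p)/2})$, and those in the second have size $O(\theta d^{-p/2})$. Also $c\asymp\sqrt\theta$ and $\beta=o(d)$. By \eqref{bern}, \eqref{cs} and \eqref{deriv}, every term except the first term of the first sum is $o(1)\calE(B)$, uniformly in $k$, $\theta$ and $\Psi$.

\medskip
\noindent\textit{The leading term.}
The remaining term is $\calE(A,M,B)$, where $M$ has bounded size and first component
\[
(M(u)B)_1=\frac d{c\sqrt v}\calM_1(B)(u_2\otimes u_3)\calM_1(\C')^\top S_1^{1/2}.
\]
For $u\in\mathbb B$, let $\Pi_j$ be $u_ju_j^\top$ acting on mode $j$. These operators commute and lie between $0$ and $\I$. On $[0,1]^3$ we have
\[
x_1x_2+x_1x_3+x_2x_3\le\chi(\theta)(1+\nu x_1x_2x_3),
\]
because both sides are affine in each variable and the inequality holds at the vertices. With \eqref{slack}, this gives, for every tensor $z$,
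\[
\|M(u)z\|^2\le\frac{\inp z{(\Pi_1\Pi_2+\Pi_1\Pi_3+\Pi_2\Pi_3)z}}{(1+\eps)^2\chi(\theta)}
\le\frac{\|z\|^2+\nu\inp z{\Pi(u)z}}{(1+\eps)^2}.
\]
Therefore the quadratic form
\[
(x,z)\mapsto(1+\eps)^{-1}\|x\|^2+\|z\|^2+2\nu\inp z{\Pi(u)z}-2\inp x{M(u)z}
\]
is uniformly positive definite on $\mathbb B$, and is a constraint. Append it to $\Psi$ and apply positivity to the pair $(A,B)$, which has weight at most $k-1$:
\[
2\calE(A,M,B)\le(1+\eps)^{-1}\calE(A)+\calE(B)+2\nu\,\calE(B,\Pi(u),B).
\]
Together with \eqref{ident} and \eqref{deriv}, this yields $\calE(B)\le((1+\eps)^{-1}+o(1))\calE(B)$. Hence $\calE(A)=\calE(B)=0$, so $A=B=0$ and $G$ is constant. This contradicts $(\mathrm P_0)$ and proves $(\mathrm P_k)$.

\medskip
\noindent\textit{Conclusion.}
Take $k=N$ and $\theta=1$, so that $v=d^2/\alpha$. Let $\lambda=\fro{\C'}+\eps$. Then
\[
\Psi=\begin{pmatrix}\lambda\I&-\mathrm{vec}\,\T_0(u)\\-\mathrm{vec}\,\T_0(u)^\top&\lambda\end{pmatrix}
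\]
is a constraint. Apply $(\mathrm P_N)$ and Lemma \ref{lem:calc}(a) to the polynomial $(\hat\T,\lambda d^{3/2})$ of the observation. We obtain
\[
\EE\fro{\hat\T-\T_0(\U)}^2\ge\EE\fro{\T_0(\U)}^2-\lambda^2d^3.
\]
Finally, $\EE\fro{\T^*-\T_0(\U)}^2=O(d^2)$ and $\fro{\C'}^2=\val(\Q)+o(1)$. Average over $\C'$ and let $\eps\to0$.\qed

\subsection{Proof of Theorem \ref{thm:main}}
\noindent\textit{Part (2).}
Choose a schedule whose rate is at most $R+\eps/4$ and whose value is at least $\val(\bS)-\Delta(R)-\eps/4$. Each modification below costs arbitrarily little in rate and value.

By Lemma \ref{lem:sched}(b), we may assume $\Q^1\succ0$. Next, run \eqref{se} with some $\alpha'<\alpha$ close to $\alpha$, and call the resulting sequences $\bG^t,\Q^t$. They depend continuously on $\alpha'$. So does the rate, because each summand in \eqref{rate} equals
\[
I(X;V_t\mid V_{t-1})-I(X;Y_t\mid V_{t-1})+I(X;Y_t\mid V_t).
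\]
Keeping these levels fixed, replace the descriptions by nested finite-valued functions of them. The rate does not increase, by Lemma \ref{lem:sched}(a). The overlaps change arbitrarily little, by martingale convergence.

For any $\eta>0$, Lemma \ref{lem:code} now gives a blockwise message of rate $R+\eps$ whose block overlap at level $\bG^t$ is at least $(1-\eta)\Q^t$. Choose $\eta$ and $K$ with $\alpha(1-m/K)^2(1-2\eta)^2\ge\alpha'$. Polynomials are dense in $L^2$ of a law with exponential moments. So, inductively, $\hat\bG^t\succeq\bG^t$, and a large enough $p_t$ gives $\hat\Q^t\succeq(1-2\eta)\Q^t$. Theorem \ref{thm:alg} gives the error bound. The recursion makes a bounded number of passes over the data and composes fixed polynomials, which gives the running time and the degree.

\medskip
\noindent\textit{Part (1): partitioning the factors.}
Fixing the encoder's randomness at a favorable value, we may assume that $Z$ is deterministic. Let $\pi$ be the law of $\U$. For a suitable constant $\kappa$, with probability $1-o(1)$ we have $\fro\U\le\kappa\sqrt d$ and all rows have norm at most $\kappa\sqrt{\log d}$. Discard all other $\U$.

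Fix $\eps\in(0,1)$. Below, the constants multiplying $\eps$ do not depend on $\eps$. Choose a finite set of positive definite triples such that every triple $\Q$ of total trace at most $\kappa^2$ has a \emph{rounding} $\bar\Q$ in the set with $\Q+\eps\I\preceq\bar\Q\preceq\Q+2\eps\I$. Let $\mathbb G$ consist of the corresponding levels $\alpha\F(\bar\Q)+\eps\I$.

Within each cell $\{Z=z\}$, apply Lemma \ref{lem:reg} to $\pi$ conditioned on the remaining part, and remove the resulting set. Repeat until the remaining $\pi$-measure is below $e^{-Rd-L}$. Each removed set has measure at least $e^{-Rd-O(L)}$. We obtain at most $e^{Rd+O(L)}$ disjoint \emph{pieces}, of total measure $1-o(1)$.

\medskip
\noindent\textit{The error on one piece.}
For a piece $A$, put $\Q_A^0=0$ and
\[
\bG_A^t=\alpha\F(\Q_A^{t-1})+C_1\eps\I,\qquad \Q_A^t=\Q^{\pi_A}(\bG_A^t),\qquad 1\le t\le m:=\lceil\kappa^2/\eps\rceil.
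\]
The overlaps increase and have total trace at most $\kappa^2$. Hence $\Q_A^t\preceq\Q_A^{t-1}+\eps\I$ for some $t\le m$. Let $\bar\Q$ round $\Q_A^t$, and let $\bar\bG=\alpha\F(\bar\Q)+\eps\I$. If $C_1$ is large, then $\bar\bG+2\eps\I\preceq\bG_A^t$. Lemma \ref{lem:reg} then gives \eqref{hyp} for $(\pi_A,\bar\Q,\bar\bG)$.

There are finitely many such pairs $(\bar\Q,\bar\bG)$, so Theorem \ref{thm:barrier} applies uniformly to all pieces. It also applies with a fixed $\alpha''$ slightly larger than $\alpha$. Since $Z$ is constant on $A$, in the Gaussian model we get
\begin{equation}\label{piece}
d^{-3}\EE\big[\fro{\hat\T-\T^*}^2\mid A\big]\ge d^{-3}\EE\big[\fro{\T^*}^2\mid A\big]-\val(\Q_A^m)-C\eps-o(1).
\end{equation}

For the sampling model, note that $\|\T^*\|_\infty=O(\log^{3/2}d)=o(\sigma)$ when $\U\in A$ and $\fro{\C^*-\C_0}\le1$. Lemma \ref{lem:transfer} gives a polynomial estimator in the Gaussian model with parameter $\alpha''$ whose conditional risk is no larger at every such $\T^*$. For fixed $\U$, this risk is a nonnegative polynomial $p$ of degree at most $2d^{1/5}$ in $\W_0$. Hypercontractivity gives $\|p\|_2\le9^{d^{1/5}}\EE p$. The event $\fro{\C^*-\C_0}>1$ has probability $e^{-\Omega(d^{2/3})}$, so it contributes $o(\EE p)$. Thus \eqref{piece} holds in both models.

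\medskip
\noindent\textit{From pieces to a schedule.}
It remains to bound $\val(\Q_A^m)$. We combine the converse argument of \cite{HB} with a change of measure in the spirit of \cite{TW}. Group the pieces into a bounded number of classes, so that within a class each $\Q_A^t$ varies by at most $\eps$ in operator norm. Discard classes of probability below $1/d$.

Fix a remaining class and the sequence $\Q^t$ of one of its pieces. Let $\tilde\PP$ be $\PP$ conditioned on the class, and let $Z'$ be the index of the piece containing $\U$. For large $C_2$, the levels $\tilde\bG^t=\alpha\F(\Q^{t-1})+C_2\eps\I$ dominate $\bG_A^t$ for every $A$ in the class. Let $Y^t$ observe $\U$ at level $\tilde\bG^t$, and put $Y^{m+1}=\U$. Under $\tilde\PP$, the row-averaged overlap given $(Z',Y^t)$ is at least $\Q^t-\eps\I$. By the chain rule,
\begin{equation}\label{chain}
Rd+O(L)\ge\sum_{t=1}^mI(Z';Y^{t+1}\mid Y^t)
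\ge\sum_{t=1}^m\Big(\KL\big(\tilde\PP_{Y^{t+1}\mid Y^t,Z'}\,\big\|\,\PP_{Y^{t+1}\mid Y^t}\big)-\log d\Big).
\end{equation}
Here the conditional divergences are averaged under $\tilde\PP$, and we used $\KL(\tilde\PP\|\PP)\le\log d$.

Let $i$ be uniform on $[d]$. Let $X_j$ be row $i$ of $\U_j$, and let $Y_{j,t}$ be its observation in $Y^t$. Let $V_{j,t}$ consist of $i$, $Z'$ and the observations of all other rows in $Y^1,\dots,Y^t$. These descriptions are nested, and they are independent of the noise on $X_j$. The reference kernel $\PP_{Y^{t+1}\mid Y^t}$ is a product over rows. So the $t$-th divergence in \eqref{chain} is at least the sum of its row-wise divergences, and hence at least $d\sum_jI(V_{j,t};Y_{j,t+1}\mid Y_{j,t})$. By Lemma \ref{lem:sched}(a), at the levels $\tilde\bG^t$ these descriptions have rate at most $R+o(1)$. Their overlaps are at least $\Q^t-\eps\I$.

\medskip
\noindent\textit{Correcting the row distribution.}
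The law $\bar P_j$ of $X_j$ satisfies $\KL(\bar P_j\|P_j)\le(\log d)/d$. Under $\bar P_j$, toss a coin $\xi$ with success probability $\min\{1,dP_j/d\bar P_j\}$ at $X_j$. Under $P_j$, toss a coin with success probability $\min\{1,d\bar P_j/dP_j\}$. On success, generate the descriptions by the same kernel as before. On failure, use an erasure symbol. The two experiments have the same subprobability law on success, and failure has probability $O(\sqrt{(\log d)/d})$ by Pinsker's inequality.

Given $X_j$, the coin $\xi$ is independent of everything else. Hence
\[
I(X_j;V_{j,t}\mid Y_{j,t},V_{j,t-1},\xi)\le I(X_j;V_{j,t}\mid Y_{j,t},V_{j,t-1}).
\]
So the rate under $P_j$ exceeds the old rate by at most the entropy of the coins, which is $o(1)$. Using the old estimator on success and zero on failure increases each error matrix by at most $o(1)\I$. The second moment matrix of $\bar P_j$ tends to $\bS_j$, by the bound on the rows. The new overlaps therefore satisfy $\tilde\Q^t\succeq\Q^t-2\eps\I$.

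It follows that $\tilde\bG^t\preceq\alpha\F(\tilde\Q^{t-1})+C\eps\I$. Lemma \ref{lem:sched}(b) produces a schedule of rate at most $R+C\eps$ with final overlap at least $\Q^m-2\eps\I$. Thus every piece in the class satisfies
\[
\val(\Q_A^m)\le\val(\bS)-\Delta(R+C\eps)+C\eps.
\]
Insert this in \eqref{piece} and sum over the pieces. Since $d^{-3}\fro{\T^*}^2\to\val(\bS)$ in $L^1$, we obtain $\liminf\err(\hat\T)\ge\Delta(R+C\eps)-C\eps$. The function $\Delta$ is right-continuous, so letting $\eps\to0$ proves (1). The last assertion follows from (1), and from (2) at rate $R-\eps$.\qed

\subsection{Proofs of the Corollaries}
\noindent\textit{Corollary \ref{cor:gauss}.}
Take a schedule of finite rate, fix a mode and drop its index. Put $E^t=\I-\Q^t$, which is invertible because the rate is finite, and put $\bG^0=0$. A linear update of the previous conditional mean shows that $(E^t)^{-1}\succeq(E^{t-1})^{-1}+\bG^t-\bG^{t-1}$. Hence $\bH^t=(E^t)^{-1}-\I-\bG^t$ increases from zero. By the chain rule and the Gaussian maximum entropy bound, the rate of this mode is
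\begin{align*}
&I(X;Y_m,V_m)-\sum_tI(X;Y_t\mid Y_{t-1},V_{t-1})\\
&\qquad\ge-\frac12\log\det E^m-\frac12\sum_t\log\det\big(\I+(\bG^t-\bG^{t-1})E^{t-1}\big).
\end{align*}
The right side is this mode's term in the stated sum. Let $V_t$ instead consist of observations of $X$ at levels $\bH^1,\dots,\bH^t$. These descriptions have the same overlaps and attain equality.\qed

\medskip
\noindent\textit{Corollary \ref{cor:one}.}
Turn a sequence from Corollary \ref{cor:gauss} into a continuous path. At stage $t$, first raise the levels $\gamma_j$ from $\bG_j^{t-1}$ to $\bG_j^t$, and then raise $H_j$ from $\bH_j^{t-1}$ to $\bH_j^t$. Put $q_j=1-(1+\gamma_j+H_j)^{-1}$. Along the path $\gamma_1\le\alpha q_2q_3$, and likewise for the other modes. The rate is $\frac12\sum_j\int(1-q_j)\,dH_j$.

Stop at any point, and let $e_1,e_2,e_3$ be the elementary symmetric polynomials of $(q_1,q_2,q_3)$. Integration by parts gives
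\[
2\rho\ge\sum_j\Big(\log\frac1{1-q_j}-(1-q_j)\gamma_j-\int\gamma_j\,dq_j\Big)
\ge\sum_j\log\frac1{1-q_j}-\alpha(e_2-2e_3).
\]
Let $a=e_1/3$ and suppose $a\le1/3$. Schur's inequality $9e_3\ge4e_1e_2-e_1^3$ and the bound $e_2\le3a^2$ give $e_2-2e_3\le3a^2-2a^3$. By convexity of $-\log(1-q)$, we get $\rho\ge\phi(a)$. If $\rho<R_c$, then $a$ never reaches $q_*$. So at the endpoint $q_1q_2q_3\le a^3\le\phi^{-1}(\rho)^3$.

For the reverse direction, use the same $H$ in all modes. Raise it in small steps, with many iterations between steps. At fixed $H$, the overlap converges to the smallest root of $h(q)=H$. As the steps shrink, the rate needed to reach $q\le q_*$ tends to $\frac32\int_0^q(1-s)\,dh(s)=\phi(q)$. Finally,
\[
h(q)-h(q_*)=\frac{\alpha(q-q_*)^2(q-1+2q_*)}{1-q}.
\]
So any $H>h(q_*)$ takes the overlap beyond $1-2q_*$.\qed

\medskip
\noindent\textit{Corollary \ref{cor:sign}.}
Let $\rho_j$ be the rate of mode $j$. By the chain rule and the monotonicity in the proof of Lemma \ref{lem:sched}(b), $I(X_j;V_{j,t}\mid Y_{j,t})\le\rho_j$. The Donsker--Varadhan inequality and the assumed moment bound give
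\[
\Q_j^t\le2I(X_j;Y_{j,t},V_{j,t})\le\bG_j^t+2\rho_j.
\]
The average overlap $a_t$ therefore satisfies $a_t\le\alpha a_{t-1}^2+\frac23\rho$. If $\rho\le3/(8\alpha)$, induction gives $a_t\le1/(2\alpha)$, which proves the first claim.

For the second, use one Gaussian description of level $H>h(q_*)$ in each mode. Its rate is at most $3H/2$. Linear estimation shows that its overlaps dominate those of the Gaussian case, so they eventually exceed $1-2q_*$. It remains to note that $q_*=1/(2\alpha)+O(\alpha^{-2})$.\qed

\section{Technical Lemmas}\label{app:lemmas}
\begin{lemma}\label{lem:sched}
Take nested descriptions and any levels $\tilde\bG^1\preceq\dots\preceq\tilde\bG^m$. Let $\tilde\Q^t$ and $\tilde\rho$ be the overlaps and the rate \eqref{rate} at these levels, with $\tilde\Q^0=0$.
\begin{enumerate}
\item[(a)] With $Y_{j,m+1}=X_j$, we have $\tilde\rho=\sum_{j,t}I(V_{j,t};Y_{j,t+1}\mid Y_{j,t})$, for any row laws.
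\item[(b)] If $\tilde\bG^t\preceq\alpha\F(\tilde\Q^{t-1})+\eta\I$ for all $t$ and some $\eta>0$, there is a schedule with $\Q^t\succeq\tilde\Q^t$, $\Q^1\succ0$ and $\rho\le\tilde\rho+\frac\eta2\sum_j\operatorname{tr}\bS_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the chain rule, both sides of (a) equal $\sum_j\sum_{s\le t}I(V_{j,s};Y_{j,t+1}\mid Y_{j,t},V_{j,s-1})$.

For (b), take one independent observation of $X_j$ at level $\eta\I$ and include it in every description of mode $j$. Induction gives $\bG^t+\eta\I\succeq\tilde\bG^t$ and $\Q^t\succeq\tilde\Q^t$. Linear estimation gives $\Q^1\succ0$. The new observation costs at most $\frac\eta2\operatorname{tr}\bS_j$. The other terms of the rate do not increase. Indeed, if $Y'$ is simulated from $Y$, then
\[
I(X;V_t\mid Y',V_{t-1})=I(X,Y;V_t\mid Y',V_{t-1})\ge I(X;V_t\mid Y,V_{t-1}).\qedhere
\]
\end{proof}

The next lemma is the achievability theorem of \cite{HB} for our alphabets. We prove it by the binning method of \cite{YAG}.

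\begin{lemma}\label{lem:code}
For one mode, take finite-valued nested descriptions and increasing levels, with rate $\rho$ and overlaps $\Q^t$. For every $\eta>0$ and all large $\ell$, there is a randomized encoder of $\ell$ rows with at most $e^{\ell(\rho+\eta)}$ values such that, for every $t$, the row-averaged overlap given its output and the $t$-th observation is at least $\Q^t-\eta\I$.
\end{lemma}
\begin{proof}
Take $\ell$ i.i.d.\ copies of all variables and a small $\delta>0$. Apply two independent random hashes to $V_t^\ell$. The first, $F_t$, has rate $(H(V_t\mid X,V_{t-1})-\delta)_+$. The second, $Z_t$, has rate $I(X;V_t\mid Y_t,V_{t-1})+2\delta$.

The two rates sum to more than $H(V_t\mid Y_t,V_{t-1})$. By the Slepian--Wolf argument, $V_t^\ell$ can be decoded from $(F_t,Z_t,Y_t^\ell,V_{t-1}^\ell)$ with error probability tending to zero. By the leftover hash lemma, $F_t$ is asymptotically uniform and independent of $(X^\ell,V_{t-1}^\ell)$, in total variation. Hence $F=(F_t)_t$ is asymptotically independent of $X^\ell$. Both facts use only the law of large numbers for conditional log-probabilities of the finite variables $V_t$.

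Choose bounded estimators of $X$ from $(Y_t,V_t)$ with error matrices at most $\bS-\Q^t+\delta\I$. With probability tending to one, all decodings succeed and all empirical error matrices are at most $\bS-\Q^t+2\delta\I$. We can therefore fix the hashes and a value $f$ such that this still holds given $F=f$, and the law of $X^\ell$ given $F=f$ is within $o(1)$ of its original law.

The encoder samples the descriptions given $(X^\ell,F=f)$ and sends $(Z_t)_t$. Where this conditional law is undefined, it sends any value. A decoder holding $Y_t^\ell$ simulates the earlier observations and decodes successively. The failure event contributes $o(1)$ to the error matrix, because the estimators are bounded and $X$ has a fourth moment. Taking $\delta$ small finishes the proof.
\end{proof}

\begin{lemma}\label{lem:calc}
For a covariance matrix $S\succ0$, let $\partial=S^{1/2}\nabla$ and
$\inp G{G'}_\mu=\sum_{p\ge0}\frac1{p!}\inp{\partial^pG(\mu)}{\partial^pG'(\mu)}$.
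\begin{enumerate}
\item[(a)] Let $o\sim N(\mu,S)$. The map from a polynomial $H$ to $G(\mu)=\EE H(o)$ is a bijection preserving weighted degree, and $\EE\inp{H(o)}{H'(o)}=\inp G{G'}_\mu$.
\item[(b)] Suppose $S$ is block diagonal. Multiplying some blocks by $1+\eta$ changes the inner product to $\sum_p\frac{\eta^p}{p!}\inp{\partial^pG}{\partial^pG'}_\mu$, with derivatives taken in those blocks.
\item[(c)] For a scalar polynomial $f$, we have $\inp G{fG'}_\mu=\sum_p\frac1{p!}\inp{\partial^pG}{\partial^pf(\mu)\otimes G'}_\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map in (a) is the identity plus terms of lower degree, and the formula is Parseval's identity for Hermite polynomials. Let $\zeta$ be a standard circular complex Gaussian vector. Its monomials are orthogonal, so
\[
\inp G{G'}_\mu=\EE\,\overline{G(\mu+S^{1/2}\zeta)}\cdot G'(\mu+S^{1/2}\zeta).
\]
Adding an independent complex Gaussian gives (b). For (c), expand $f$ about $\mu$ and apply $\EE\,\overline{P}\zeta_iP'=\EE\,\overline{\partial_iP}P'$, which holds for polynomials $P,P'$ in $\zeta$.
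\end{proof}

\begin{lemma}\label{lem:transfer}
Let $f$ have degree at most $D$ in model \eqref{model}, with a deterministic tensor $\T$. Then $G(\T)=\EE_{\T}f$ is a polynomial of degree at most $D$ on $\|\T\|_\infty<\sigma$. If $v\le(\sigma^2-\|\T\|_\infty^2)d^3/n$, then
\[
\EE_{\T}\|f\|^2\ge\sum_p\frac{v^p}{p!}\|\nabla^pG(\T)\|^2.
\]
Hence, under Gaussian noise of variance $v$, the polynomial with mean $G$ has no larger risk than $f$ at $\T$.
\end{lemma}
\begin{proof}
This is a Bhattacharyya-type bound, and it suffices to treat scalar $f$. The law of one sample is affine in $\T$, which gives the degree. Its likelihood ratio between $\T+\T'$ and $\T$ is $1+[\T']_\omega\,\xi$, where $\xi=y/(\sigma^2+y[\T]_\omega)$. Given $\omega$, the variable $\xi$ has mean zero and variance $1/(\sigma^2-[\T]_\omega^2)$. For a symmetric array $A$, let
\[
S_p(A)=\sum_{i_1,\dots,i_p\text{ distinct}}A_{\omega_{i_1},\dots,\omega_{i_p}}\xi_{i_1}\cdots\xi_{i_p}.
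\]
Then $\EE fS_p(A)=\inp{\nabla^pG(\T)}A$ and $\EE S_p(A)^2\le p!\,v^{-p}\|A\|^2$. Different orders $p$ are orthogonal. Bessel's inequality with $A=\nabla^pG(\T)$ gives the bound, and Lemma \ref{lem:calc}(a) gives the last claim.
\end{proof}

The amplification step in the next proof is a Gaussian form of the blowing-up argument \cite{AGK}.

\begin{lemma}\label{lem:reg}
Fix $\kappa,\eps>0$ and a finite set $\mathbb G$ of positive definite triples. For large $d$, every law $\pi$ on $\fro\U\le\kappa\sqrt d$ admits a set $A$ with $\pi(A)\ge e^{-CL}$ and the following property. Under $\pi_A$, for all $\bG\in\mathbb G$, all $j$ and all unit vectors $a=a(Y_{\bG})$,
\[
\PP\big(d^{-1}\U_j^\top aa^\top\U_j\not\preceq\Q_j^{\pi_A}(\bG+2\eps\I)+\eps\I\big)\le e^{-L}.
\]
\end{lemma}
\begin{proof}
Let $\delta=\eps/(6\kappa)$, and take finite $\delta$-nets of the balls of radius $\kappa$ in $\RR^{r_j}$. A \emph{task} is a choice of $\bG$, $j$ and a net point $w$. An estimator \emph{hits} the task if $\|\U_j^\top a/\sqrt d-w\|\le\delta$.

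Start with the whole space as $A$. Suppose some estimator hits an unmarked task with probability at least $2e^{-2L}$ under $\pi_A$. Mark the task, and keep only those $\U\in A$ whose conditional hit probability is at least $e^{-2L}$. This keeps at least a fraction $e^{-2L}$ of the measure. The process stops after a bounded number of steps. By a union bound, any estimator then hits an unmarked task with probability at most $e^{-L}$.

Consider a marked task and any $\U\in A$. Split an observation at level $\bG+2\eps\I$ into independent observations $Y^+$ at level $\bG+\eps\I$ and $Y^\circ$ at level $\eps\I$. Normalize all observations to have mean $\U$. Then $Y_{\bG}$ is simulated by adding nondegenerate Gaussian noise to $Y^+$. Let $p(Y^+)$ be the conditional hit probability of the estimator that marked the task.

The set $\{p\ge e^{-2L}/2\}$ has probability at least $e^{-2L}/2$. By Gaussian concentration, with probability $1-o(1)$ it contains a point $y$ within distance $C\sqrt L$ of $Y^+$. The Cauchy--Schwarz inequality gives $p(y)^2\le p(Y^+)e^{C\|y-Y^+\|^2}$. So $p(Y^+)\ge e^{-C'L}$.

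Simulate $\lceil e^{2C'L}\rceil$ copies of $Y_{\bG}$ and apply the estimator to each. With probability $1-o(1)$ the resulting list contains a hit. Uniformly over the list, $Y^\circ$ estimates $\U_j^\top a/\sqrt d$ to within $O_P(\sqrt{L/d})$. We can therefore select a unit vector $\hat a$ for which $w'=\EE\U_j^\top\hat a/\sqrt d$ is within $2\delta$ of $w$.

Replacing $\U_j$ by its conditional mean and applying Cauchy--Schwarz gives $w'w'^\top\preceq\Q_j^{\pi_A}(\bG+2\eps\I)$. Every $x$ in the ball with $\|x-w\|\le\delta$ satisfies $xx^\top\preceq w'w'^\top+6\kappa\delta\I$. So the event in the statement can occur only when an unmarked task is hit.
\end{proof}

The last lemma decomposes a posterior into concentrated components. See \cite{Eldan} for related decompositions.

\begin{lemma}\label{lem:start}
Work in the normalized setting of the proof of Theorem \ref{thm:barrier}, with $b$ fixed and $d$ large. Let $\Psi$ be a tensor product of at most $N+1$ constraints, and let $0\prec\bG'\preceq\bG$. Then $\EE\inp{H(Y_{\bG'})}{\Psi(u)H(Y_{\bG'})}>0$ for every nonzero polynomial $H$ of degree at most $N$.
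\end{lemma}
\begin{proof}
Let $\pi_y$ be the posterior law of $u$ given $Y_{\bG'}=y$. Call $y$ \emph{good} if $\pi_y(\|u_j^\top a\|>1)\le e^{-L/2}$ for all $j$ and all unit $a$. It suffices to test a countable dense set of $a$, so a violating $a$ can be chosen measurably. Since $Y_{\bG'}$ can be simulated from $Y_{\bG}$, condition \eqref{hyp} shows that $y$ is bad with probability at most $3e^{-L/2}$.

\smallskip
\noindent\textit{Decomposition.}
Let $s=d^{-0.85}$. For a probability measure $\pi'$ on $\|u\|\le\kappa$, let $z$ maximize $\log\EE_{\pi'}e^{\inp zu}-s\|z\|^2/2$. Tilt $\pi'$ by $e^{\inp zu}$. The tilted measure has mean $\bar u=sz$, and hence density at most $e^{2\kappa^2/s}$ with respect to $\pi'$. By maximality, $\xi=u-\bar u$ satisfies $\EE e^{\inp x\xi}\le e^{s\|x\|^2/2}$ for all $x$ under the tilted measure.

Apply this to the normalized remainder of $\pi_y$. Subtract the tilted measure, with a weight equal to $e^{-2\kappa^2/s}$ times the remaining mass. Repeat until the remaining mass is below $e^{-L/4}$. Every subtracted component has weight at least $e^{-L/3}$. If $y$ is good, each component therefore gives $\{\|u_j^\top a\|>1\}$ probability at most $e^{-L/6}$. Its mean $\bar u$ is then within $o(1)$ of $\mathbb B$, so every constraint satisfies $\Lambda(\bar u)\succeq\I/(2b)$.

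\smallskip
\noindent\textit{One component.}
Conjugate each factor $\Lambda$ of $\Psi$ by $\Lambda(\bar u)^{-1/2}$. It becomes $\I$ plus monomials in $\xi$ of degrees between $1$ and $6$, with bounded total cost. Consider a tensor product of $k$ such monomials, of total degree $p\in[k,6k]$. Its expectation has operator norm at most the product of the costs times $\fro{\EE\xi^{\otimes p}}$. With $\xi'$ an independent copy of $\xi$, and $k\le N+1$,
\[
\fro{\EE\xi^{\otimes p}}=(\EE\inp\xi{\xi'}^p)^{1/2}\le(Cps)^{p/4}\le(6Cks)^{k/4}.
\]
So the expectation of the conjugated product differs from $\I$ by at most
\[
\sum_{k\ge1}\binom{N+1}kC^k(ks)^{k/4}\le\sum_{k\ge1}(C'Ns^{1/4})^k=o(1).
\]
Thus $\EE\Psi\succeq\frac12(2b)^{-N-1}\I$ on each component. Since $\|\Psi\|\le C^N$ and $N=o(L)$, the remainder is negligible. For good $y$ we conclude that $\EE_{\pi_y}\Psi\succeq\frac14(2b)^{-N-1}\I$.

\smallskip
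\noindent\textit{Bad observations.}
In standardized coordinates, two possible means of $Y_{\bG'}$ differ by $O(\sqrt d)$. Differentiating in a unit direction multiplies the Gaussian $L^2$ norm of a polynomial of degree at most $N$ by at most $\sqrt N$. Taylor's formula therefore shows that $\EE[\|H\|^2\mid\U]$ varies over the support by a factor of at most $d^{CN}$. Conditional hypercontractivity gives $\EE\|H\|^4\le d^{CN}(\EE\|H\|^2)^2$. By Cauchy--Schwarz, bad $y$ contribute at most $d^{CN}e^{-L/4}\EE\|H\|^2$, both to $\EE\|H\|^2$ and to the absolute value of the form. Since $N\log d=o(L)$, the contribution of good $y$ dominates.
\end{proof}

\end{document}
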